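# A SQUARE-ROOT LAW FOR LEARNING BOUNDED-TREEWIDTH BAYESIAN NETWORKS WITH SUBMODULAR LOCAL SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact inference in a Bayesian network is efficient when the network has small treewidth, but the known guarantees for learning such networks deteriorate with the width. We show that submodular local scores allow the width to be removed from the guarantee, and we determine the price in running time. For every sufficiently large constant $\rho$ and every fixed treewidth, a $\rho$-approximation on $n$ variables can be computed in time $\exp(n^{O(1/\rho^2)})$. Under the exponential time hypothesis, time $\exp(n^{\Omega(1/\rho^2)})$ is necessary once the width is at least $200\rho^2$. Under standard assumptions, the same algorithm and reduction give two more thresholds. For logarithmic treewidth, the best factor in quasi-polynomial time is $(\log n)^{1/2\pm o(1)}$. For treedepth $d$, the best factor in polynomial time is $\Theta(\sqrt d)$, whereas for arbitrary scores it is $2^{\Omega(d)}$.

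## 1 INTRODUCTION

Bayesian networks describe the conditional dependencies among $n$ variables by a directed acyclic graph. In score-based learning, each node has a *local score* for each candidate parent set, and the task is to maximize the total score. Inference takes time exponential in the treewidth of the moral graph, so one often restricts the search to treewidth at most $w$ (Elidan & Gould, 2008; Scanagatta et al., 2016). This problem is NP-hard for every $w\ge2$ (Korhonen & Parviainen, 2013). Dasgupta (1999) asked for provably good learning algorithms for tractable classes larger than polytrees. Srebro (2001) raised the possibility of approximation factors that do not depend on $w$.

Anonymous (2027) recently proposed to make structure learning easier by assuming *submodular* local scores, and obtained a 2-approximation for polytrees of any in-degree. We study what this assumption achieves for all networks of small treewidth. The matroid exchange argument for polytrees is then unavailable. The best guarantee we are aware of is the folklore factor $w$: keeping only the best parent of each node loses at most this factor, and an optimal branching can be found efficiently (Edmonds, 1967; Chow & Liu, 1968).

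We give one algorithm and one reduction, which match in three regimes.

| Constraint | Algorithm (Theorem 3.1, Corollary 3.2) | Conditional lower bound (Theorem 4.1) |
|---|---|---|
| fixed treewidth $w$ | factor $\rho$ in time $\exp(n^{O(1/\rho^2)})$ | time $\exp(n^{\Omega(1/\rho^2)})$ if $w\ge200\rho^2$ |
| treewidth $\log n$ | factor $O(\sqrt{\log n/\log\log n})$ in quasi-polynomial time | factor $(\log n)^{1/2-\delta}$ for all $\delta>0$ |
| fixed treedepth $d$ | factor $O(\sqrt d)$ in polynomial time | factor $\Omega(\sqrt d)$ |

Logarithmic treewidth is the largest for which junction-tree inference over constant-size domains takes polynomial time. Treedepth governs the time for inference in linear space (Darwiche, 2001). The three lower bounds hold even for additive scores. For arbitrary scores, the factor at treedepth $d$ becomes $2^{\Omega(d)}$, and the exponent $1/\rho^2$ rises to $\Omega(1/\log\rho)$ (Theorem 4.2). In this sense submodularity gives an exponential improvement.

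At a high level, the algorithm arranges the nodes in a hierarchy with $h$ levels and solves a linear program over its root paths. The usual top-down rounding may produce about $h$ competing copies of a node, and so loses a factor of order $h$. Our rounding lets every branch *skip* most levels, with different branches skipping different ones. A branch visits about $\sqrt h$ levels, and each visit creates only about $1/\sqrt h$ competing copies in expectation. A $1/\sqrt h$ share of each parent set therefore survives, and submodularity turns this into a $1/\sqrt h$ share of the score.

**Related work.** Karger & Srebro (2001) approximate the likelihood gain of Markov networks of treewidth $w$ within $8^w w!(w+1)!$, without assuming submodularity. Harviainen et al. (2026) obtain the factor $k+1$ for polytrees of in-degree $k$ with arbitrary scores. Kundu et al. (2024) trade time for approximation quality in general networks, with running time exponential in $n$ for each constant factor. Approximating the treewidth of a given graph (Bonnet, 2026) is a different problem, since no edge may be discarded there.

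Several of our tools come from network design. Top-down rounding is due to Garg et al. (2000). Path-conditioned relaxations and height reduction are used by Rothvoß (2011) and Grandoni et al. (2019). Our reduction composes a set-cover gadget (Lund & Yannakakis, 1994; Feige, 1998) along a tree, as Halperin & Krauthgamer (2003) do, and its analysis resembles capacity estimates for percolation (Lyons, 1992). To our knowledge, the skipping rounding and the matching quadratic estimate in Lemma B.2 are new.

## 2 PRELIMINARIES

Statements marked with ★ are proved in the appendix, and $\log$ has base 2. Let $N$ be a set of $n\ge2$ nodes. In a directed acyclic graph (DAG) $D$ on $N$, the parent set of $v$ is $D_v$. The *moral graph* of $D$ makes every set $D_v\cup\{v\}$ a clique.

**Width and depth.** An *ordered graph of width $W$* is a graph with a linear order on its vertices in which the earlier neighbors of each vertex form a clique of size at most $W$. A graph has *treewidth* at most $W$ exactly if it is a spanning subgraph of such a graph. The *height* of a rooted forest is the largest number of vertices on a root path. A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest of height at most $d$ so that every edge joins an ancestor to a descendant. Its treewidth is then at most $d-1$. The treewidth and treedepth of a DAG are those of its moral graph.

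**Scores.** Each node $v$ has a local score function $s_v$ on the subsets of $N\setminus\{v\}$, normalized so that $s_v(\emptyset)=0$. We put $s(D)=\sum_v s_v(D_v)$. Algorithms query rational score values from an oracle, and we suppress factors polynomial in their bit length. The function $s_v$ is *submodular* if $s_v(A\cup\{u\})-s_v(A)\ge s_v(B\cup\{u\})-s_v(B)$ whenever $A\subseteq B$ and $u\notin B$. We require neither monotonicity nor nonnegativity. It is *additive* if $s_v(P)=\sum_{u\in P}s_v(\{u\})$.

> **Submodular Bounded-Treewidth Learning** ($\mathrm{TW}^{\mathrm{sm}}$)
> **Instance:** A node set $N$, submodular local scores, and an integer $w\ge1$.
> **Task:** Compute a DAG of treewidth at most $w$ with maximum score.

The problem $\mathrm{TD}^{\mathrm{sm}}$ asks instead for treedepth at most $d\ge2$, and there we write $w=d-1$. In both problems every parent set has size at most $w$. A *$\rho$-approximation* is a feasible DAG of score at least $\mathrm{OPT}/\rho$.

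Some likelihood scores are exactly submodular. The next observation follows from the standard walk expansion (Malioutov et al., 2006). Kelner et al. (2020) use a related property of conditional variances.

**Proposition 2.1 (★).** *If $X$ is Gaussian and its precision matrix has no positive off-diagonal entry, then the scores $s_v(P)=I(X_v;X_P)$ are submodular.*

**Prices.** Following Anonymous (2027), a parent set is *reasonable* if it scores more than each of its proper subsets. Deleting arcs preserves feasibility, so some optimal DAG has only reasonable parent sets. For a reasonable parent set $P=\{u_1,\dots,u_k\}$ of $v$, define the *price* of $u_i$ as $a_{v,P}(u_i)=s_v(\{u_1,\dots,u_i\})-s_v(\{u_1,\dots,u_{i-1}\})$. Submodularity gives $a_{v,P}(u)\ge s_v(P)-s_v(P\setminus\{u\})>0$. Telescoping over $P$ and over $Q$ gives

$$\sum_{u\in P}a_{v,P}(u)=s_v(P),\qquad \sum_{u\in Q}a_{v,P}(u)\le s_v(Q)\quad\text{for all }Q\subseteq P.\tag{1}$$

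This is our only use of submodularity.

**Complexity assumptions.** Quasi-polynomial time means $\exp((\log n)^{O(1)})$. The exponential time hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ (Impagliazzo et al., 2001).

## 3 A SQUARE-ROOT APPROXIMATION FOR SUBMODULAR SCORING FUNCTIONS

**Theorem 3.1.** *There are deterministic algorithms with the following guarantees, where $c$ and all hidden constants are absolute.*

1. *For every integer $h\ge1$, $\mathrm{TW}^{\mathrm{sm}}$ has an $O(\sqrt h)$-approximation in time $n^{O(w^2h\,n^{c/h})}$.*
2. *$\mathrm{TD}^{\mathrm{sm}}$ has an $O(\sqrt d)$-approximation in time $n^{O(d)}$.*

Choosing $h=\Theta(\rho^2)$ or $h=\lceil\log n/\log\log n\rceil$ gives the following.

**Corollary 3.2.** *For every fixed $w$ and every fixed $\rho$ above an absolute constant, $\mathrm{TW}^{\mathrm{sm}}$ has a $\rho$-approximation in time $\exp(n^{O(1/\rho^2)})$. For $w\le(\log n)^{O(1)}$, it has an $O(\sqrt{\log n/\log\log n})$-approximation in quasi-polynomial time.*

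### 3.1 Description of the Algorithm `Skip-Round`

An *$(h,m,W)$-layout* of a DAG has two parts. The first is an ordered graph of width $W$ on $N$ that contains the moral graph. The second is a partition of $N$ into *clusters* of size at most $m$, arranged in a rooted forest of height at most $h$. We require that the nodes of a cluster precede those of its descendants, and that adjacent nodes lie in clusters on a common root path.

**Lemma 3.3 (★).** *A DAG of treewidth at most $w$ has an $(h,m,3w+2)$-layout with $m=\lfloor6(w+1)n^{c/h}\rfloor$, for every $h\ge1$. A DAG of treedepth at most $d$ has a $(d,1,d-1)$-layout in which each root path is a clique.*

Fix the parameters $(h,m,W)$ that the lemma gives for the problem at hand.

**The state tree.** A *state of level $i\le h$* describes a possible root path of a layout. It consists of disjoint nonempty sets $X_1,\dots,X_i\subseteq N$ of size at most $m$ and an ordered graph of width $W$ on their union, in which $X_1,\dots,X_i$ appear in this order. For $\mathrm{TD}^{\mathrm{sm}}$ we allow only complete graphs. The state *carries* the nodes of $X_i$. Its parent is obtained by deleting $X_i$, and the root is the empty state.

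We add *terminal states* to record parent sets. Let $\pi$ be a state as above, and let $P$ be a reasonable parent set of some node $v$ such that $1\le|P|\le w$ and $P$ is a clique of $\pi$. Then $(\pi,v,P)$ is a child of $\pi$, and it carries a new symbol $\bar v$. Nodes and these $n$ symbols are called *items*. No item is carried twice on a root path. We write $|\pi|$ for the level of $\pi$, and $\pi\prec\pi'$ if $\pi$ is a proper ancestor of $\pi'$.

**The linear program.** There is a variable $x_\pi\ge0$ for each state, with $x_\emptyset=1$. We maximize $\sum s_v(P)\,x_{(\pi,v,P)}$ subject to

$$\sum_{\pi'\succ\pi:\ \pi'\text{ carries }u}x_{\pi'}\le x_\pi\qquad\text{for all states }\pi\text{ and items }u.\tag{2}$$

Let $L$ be the optimal value. Every non-root state carries an item, so $x$ is nonincreasing along root paths. We discard the states with $x_\pi=0$.

**The rounding.** A *chain* is a sequence $C=(\pi_1\prec\dots\prec\pi_r)$ of non-root states. Its levels need not be consecutive. It carries the items that $\pi_r$ carries. Put

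$$\theta=\frac18,\qquad p=\frac1{8\sqrt{h+1}},\qquad \nu(C)=\theta\,x_{\pi_r}\,p^{\,r-1}(1-p)^{|\pi_r|-r},$$

and let $\nu=1$ on the empty chain. Each nonempty chain $C$ gets an independent coin with success probability $\nu(C)/\nu(C^-)\le1$, where $C^-$ omits the last state. A chain is *drawn* if the coins of all its nonempty prefixes, including itself, succeed. This happens with probability $\nu(C)$. An item is *placed at $C$* if $C$ is the only drawn chain that carries it.

> **Algorithm 1: `Skip-Round`**
> 1. Solve the linear program and draw the chains.
> 2. Form a graph $H$ on the placed nodes. Join $u$ and $u'$ if $u$ is placed at a chain $C$, $u'$ is placed at a prefix of $C$, and they are adjacent in the last state of $C$.
> 3. If $\bar v$ is placed at a chain $C$ ending in $(\pi,v,P)$, let $Q_v$ consist of the nodes of $P$ placed at prefixes of $C$. Otherwise let $Q_v=\emptyset$. For each $u\in Q_v$, create an arc $(u,v)$ of weight $a_{v,P}(u)$.
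> 4. Choose $B\subseteq N$ such that the arcs from $B$ to $N\setminus B$ have at least a quarter of the total weight. Delete all other arcs.
> 5. For $\mathrm{TW}^{\mathrm{sm}}$, color $H$ properly with $W+1$ colors. For $\mathrm{TD}^{\mathrm{sm}}$, color each placed node by the length of its chain. Return the arcs that leave the $w$ color classes of largest outgoing weight.

### 3.2 Proof of the Approximation Guarantee

**The linear program is a relaxation.** Take a layout of an optimal DAG $D$ with reasonable parent sets. Set $x=1$ on the root and on the states induced by the root paths of the layout. Each nonempty $D_v$ is a clique, so it lies on some root path $\pi$. Set $x_{(\pi,v,D_v)}=1$ for one such $\pi$, and set all remaining variables to zero. The chosen states are closed under taking parents, and they carry each item at most once. Thus (2) holds and $L\ge\mathrm{OPT}$.

**Each arc survives with probability of order $1/\sqrt h$.** This is the central step.

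**Lemma 3.4.** *Let $\tau=(\pi,v,P)$ be a terminal state and $u\in P$. With probability at least $x_\tau/(256\sqrt{h+1})$, the item $\bar v$ is placed at a chain ending in $\tau$ and $u$ is placed at a prefix of that chain.*

*Proof.* Let $C_0$ be a nonempty chain ending in $\pi_0$, and let $\pi'\succ\pi_0$. An extension of $C_0$ that ends in $\pi'$ selects an arbitrary subset of the states strictly between $\pi_0$ and $\pi'$. By the binomial theorem, the ratios $\nu(C')/\nu(C_0)$ of these extensions $C'$ sum to $p\,x_{\pi'}/x_{\pi_0}$. Hence (2) gives, for every item $u'$,

$$\sum_{C'\text{ properly extends }C_0,\ C'\text{ carries }u'}\frac{\nu(C')}{\nu(C_0)}\le p.\tag{3}$$

For the empty chain $C_0$, the same computation gives the bound $\theta$.

Let $\sigma$ be the ancestor of $\tau$ that carries $u$. Consider a chain $C$ of length $r$ that contains $\sigma$ and ends in $\tau$. A *rival* of $C$ is a chain that carries $u$ or $\bar v$ and is not a prefix of $C$. If $C$ is drawn and no rival is, then the event in the lemma occurs. These events are disjoint for different $C$.

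Condition on $C$ being drawn. A rival $C'$ whose longest common prefix with $C$ is $C_0$ is then drawn with probability $\nu(C')/\nu(C_0)$. Summing (3) over the prefixes of $C$ and the two items shows that the expected number of drawn rivals is at most $2\theta+2rp$.

The values $\nu(C)$ of the chains under consideration sum to $\theta p\,x_\tau$. Under these weights, each of the other $|\tau|-2$ non-root ancestors of $\tau$ belongs to $C$ independently with probability $p$. The mean of $r$ is therefore at most $2+p(h+1)$. The probability in question is at least

$$\theta p\,x_\tau\bigl(1-2\theta-4p-2p^2(h+1)\bigr)\ge\theta p\,x_\tau\Bigl(1-\frac14-\frac1{2\sqrt2}-\frac1{32}\Bigr)\ge\frac{x_\tau}{256\sqrt{h+1}}.\qquad\square$$

By (1) and Lemma 3.4, the arcs of Step 3 have expected total weight at least $L/(256\sqrt{h+1})$.

**The output is feasible.** Suppose that a chain $C$ ends in $\pi$ or in a terminal child of $\pi$, and that two nodes are placed at prefixes of $C$. They are adjacent in $H$ exactly if they are adjacent in $\pi$, because the graphs of the ancestors of $\pi$ are induced subgraphs of its graph. In particular, each $Q_v$ is a clique of $H$.

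Order the placed nodes by the lengths of their chains, using the order of the last state within each chain. If $u$ is placed at $C$, then its earlier neighbors in $H$ are placed at prefixes of $C$, and they are earlier neighbors of $u$ in the last state of $C$. So $H$ is an ordered graph of width $W$, and greedy coloring uses at most $W+1$ colors.

After Step 4, all arcs go from $B$ to its complement, so the output is acyclic. Let $B'$ be the set of placed nodes in $B$ with a retained color.

- For $\mathrm{TW}^{\mathrm{sm}}$, the cliques of $H[B']$ have size at most $w$. Append the nodes outside $B'$ to the order, and join each to its parents. This gives an ordered graph of width $w$ that contains the moral graph.
- For $\mathrm{TD}^{\mathrm{sm}}$, each chain carries one item. The prefix relation therefore arranges $B'$ in a forest of height at most $d-1$. Attach each node that has parents below its lowest parent. The height is then at most $d$.

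**The score.** A uniformly random set $B$ keeps a quarter of the weight in expectation, so Step 4 is possible. Step 5 keeps a fraction of at least $w/(W+1)\ge1/6$. By (1), the score of the output is at least the weight of its arcs. The approximation factor is thus at most $6144\sqrt{h+1}$.

### 3.3 Running-Time Analysis

A state lists at most $hm$ nodes, each with at most $W$ earlier neighbors. There are therefore $n^{O(Whm)}$ states, and only $n^{O(d)}$ for $\mathrm{TD}^{\mathrm{sm}}$. At most $2^h$ chains end in any state. All steps take time polynomial in the number of chains.

It remains to remove the randomness. For each triple $(\tau,u,C)$ in the proof of Lemma 3.4, consider the term

$$a_{v,P}(u)\Bigl(\mathbf 1[C\text{ drawn}]-\sum_{\text{rivals }C'}\mathbf 1[C\text{ and }C'\text{ drawn}]\Bigr).$$

Let $\Phi$ be the sum of these terms. It never exceeds the weight created in Step 3, and that proof shows $\mathbb E\Phi\ge L/(256\sqrt{h+1})$. Each indicator says that a specified set of coins succeeds, so its conditional expectations are explicit products. We can thus fix the coins one at a time without decreasing the conditional expectation of $\Phi$. The set $B$ is found by the same method. This completes the proof of Theorem 3.1. $\square$

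### 3.4 Generalization to Nearly Submodular Functions

Anonymous (2027) found that pruned BDeu scores often have a small *set-based violation* $\epsilon$, meaning that $(1+\epsilon)(s_v(S)+s_v(T))\ge s_v(S\cup T)+s_v(S\cap T)$ for all $S,T$. Our guarantee extends to this case.

**Theorem 3.5 (★).** *For monotone scores with set-based violation $\epsilon$, Theorem 3.1 holds with the approximation factors multiplied by $(1+\ln w)(1+\epsilon)^{\lceil\log w\rceil}$.*

## 4 MATCHING LOWER BOUNDS

**Theorem 4.1.** *There is an absolute constant $c'>0$ such that the following hold, even for additive scores.*

1. *Fix $\rho\ge1$ and $w\ge200\rho^2$. Unless the ETH fails, $\mathrm{TW}^{\mathrm{sm}}$ has no $\rho$-approximation in time $\exp(O(n^{c'/\rho^2}))$.*
2. *Fix $0<\delta<1/2$. Unless NP has quasi-polynomial algorithms, $\mathrm{TW}^{\mathrm{sm}}$ with $w=\lfloor\log n\rfloor$ has no $(\log n)^{1/2-\delta}$-approximation in quasi-polynomial time.*
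3. *For fixed $d$, it is NP-hard to approximate $\mathrm{TD}^{\mathrm{sm}}$ within any factor $\rho$ with $1\le\rho<\sqrt{d-1}/14$.*

The next theorem shows that submodularity cannot be dropped from Theorem 3.1.

**Theorem 4.2 (★).** *Fix $t\ge1$ and either a treewidth bound $w\ge901t$ or a treedepth bound $d>901t$. For arbitrary monotone scores, computing a $2^t$-approximation is NP-hard. Under the ETH it requires time $\exp(n^{\Omega(1/t)})$.*

Both theorems rest on a reduction from *label cover*. An instance $\mathcal L$ is a bipartite graph $(U,Y,E)$ without isolated vertices, two alphabets $\Sigma$ and $\Gamma$, and maps $\varphi_e\colon\Sigma\to\Gamma$ for $e\in E$. A labeling of $U$ by $\Sigma$ and of $Y$ by $\Gamma$ satisfies $e=(u,y)$ if $\varphi_e$ maps the label of $u$ to that of $y$. The *value* of $\mathcal L$ is the largest fraction of edges that a labeling satisfies. We put $|\mathcal L|=|E||\Sigma||\Gamma|$.

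For $0<\varepsilon\le1/2$, a 3-SAT formula with $M$ clauses can be reduced to an instance that has value 1 if the formula is satisfiable and value at most $\varepsilon$ otherwise. We use two versions of this fact.

- **(LC1)** For every $\varepsilon$, time and size $M^{O(\log(1/\varepsilon))}$ suffice (Arora et al., 1998; Raz, 1998).
- **(LC2)** For fixed $\varepsilon$, polynomial time and size $M^{1+o(1)}$ suffice (Moshkovitz & Raz, 2010).

**Lemma 4.3 (★).** *Given $\mathcal L$ and integers $h\ge2$ and $W\ge1$, one can construct in time $(|\mathcal L|Wh)^{O(h)}$ a set $F$ of at least $2^h$ "facilities" and a set of "clients". Each client $b$ has a set $A_b\subseteq F$ and a weight $\lambda_b\ge0$, with $\sum_b\lambda_b=1$. They have the following properties.*

1. *If $\mathcal L$ has value 1, there is a rooted forest of height $h$ on $F$ such that each $A_b$ contains a root path with $h$ vertices.*
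2. *If $\mathcal L$ has value at most $1/(4h^2)$, then every graph $H$ on $F$ of treewidth at most $W$ satisfies $\sum_b\lambda_b\,\omega(H[A_b])\le14\sqrt h$, where $\omega$ denotes the clique number.*

The idea is that each client sees a random subtree of a large forest, whose positions share facilities. A graph of small treewidth can use a facility at only about one position, which gives a total budget of $O(h)$. When $\mathcal L$ has small value, offering a client $t$ usable positions on one path costs $\Omega(t^2)$. Hence $t$ is $O(\sqrt h)$ on average.

*Proof of Theorem 4.1.* Take $\varepsilon=1/(4h^2)$. Use the facilities and clients as nodes, with $s_b(P)=\lambda_b|P\cap A_b|$ for clients and zero scores for facilities.

If the formula is satisfiable, give each client its root path as parents. This DAG has score $h$, treedepth at most $h+1$, and treewidth at most $h$. If it is not, every DAG of treewidth at most $W$ has score at most $14\sqrt h$, because parent sets are cliques of the moral graph. So any factor below $\sqrt h/14$ decides satisfiability whenever $h\le w\le W$.

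For Item 1, take $h=\lfloor196\rho^2\rfloor+1$ and $W=w$, and use (LC2). For large $M$ we have $n\le M^{Ch}$ with an absolute constant $C$. A running time of $\exp(O(n^{1/(2Ch)}))$ would solve 3-SAT in time $\exp(O(\sqrt M))$.

For Item 2, take $h=\lceil(\log M)^{1/\delta}\rceil$ and $W=M$, and use (LC1). Then $h\le\log n=O(h\log h\log M)=O(h^{1+\delta}\log h)$. So $n$ is quasi-polynomial in $M$, and $h\le\lfloor\log n\rfloor\le W$ for large $M$. Moreover, $(\log n)^{1/2-\delta}=o(\sqrt h)$.

For Item 3, take $h=W=d-1$. $\square$

## 5 CONCLUSION

Submodular scores allow networks of any bounded treewidth to be learned within a factor that does not depend on the width. The square-root relation between this factor and the running time is optimal under the ETH, up to constants in the exponent. Additive scores are already as hard as submodular ones in this respect, while arbitrary scores are exponentially harder.

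Our results concern asymptotic complexity. We have not optimized the constants, and the linear program is too large for practical use. It remains open whether a factor polylogarithmic in $n$ is attainable for all $w$ in time $n^{O(w)}$, the size of a complete score table.

## A ADDITIONAL MATERIAL FOR SECTIONS 2 AND 3

### A.1 Proof of Proposition 2.1

Rescale the variables so that the precision matrix is $J=I-A$, where $A$ has nonnegative entries and zero diagonal. Since $J$ is positive definite, the Perron–Frobenius theorem shows that $A$ has spectral radius below 1. Hence $-\ln\det J_S=\sum_{\ell\ge1}\operatorname{tr}(A_S^\ell)/\ell$ is a sum of nonnegative weights over the closed walks inside $S$.

We have $\operatorname{Var}(X_v\mid X_P)=\det J_{N\setminus(P\cup\{v\})}/\det J_{N\setminus P}$. Its natural logarithm is therefore the weight of the closed walks that visit $v$ and avoid $P$. So $I(X_v;X_P)$ is proportional to the weight of the closed walks that visit $v$ and meet $P$. This is a weighted coverage function of $P$, which is submodular. $\square$

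### A.2 Proof of Lemma 3.3

A graph of treewidth at most $w$ has a rooted binary tree decomposition with bags of size at most $3w+3$ and with $\ell\le c\log n$ levels, for an absolute constant $c$ (Bodlaender, 1988). Take such a decomposition of the moral graph and make every bag a clique.

Order the nodes by the depths of their topmost bags. The earlier neighbors of a node all belong to its topmost bag, so we obtain an ordered graph of width $3w+2$. The topmost bags of adjacent nodes lie on a common root path.

Cut the tree after every $\lceil\ell/h\rceil$ levels. Each piece has at most $2n^{c/h}$ bags, and a root path meets at most $h$ pieces. The nodes whose topmost bags lie in a given piece form a cluster. Omitting empty clusters gives the required layout.

For treedepth, use the defining forest with singleton clusters, and join all ancestor–descendant pairs. $\square$

### A.3 Proof of Theorem 3.5

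Only the prices change. We use the greedy pricing known for subadditive functions (Bhawalkar & Roughgarden, 2011). Fix $v$ and $P$ with $|P|\le w$. While $P$ has unpriced elements, choose $S\subseteq P$ that contains an unpriced element and minimizes the ratio of $s_v(S)$ to the number of its unpriced elements. Give each of those elements this ratio as its price.

Let $Q\subseteq P$. While $j\ge1$ elements of $Q$ are unpriced, the ratio chosen is at most $s_v(Q)/j$. The prices in $Q$ therefore sum to at most $(1+\ln w)s_v(Q)$.

The sum of all prices equals the sum of the scores of the chosen sets. There are at most $w$ such sets, and their union is $P$. Merge them in pairs over $\lceil\log w\rceil$ rounds, using $s_v(S\cup T)\le(1+\epsilon)(s_v(S)+s_v(T))$. This shows that the sum is at least $s_v(P)/(1+\epsilon)^{\lceil\log w\rceil}$.

Now divide the prices by $1+\ln w$. The inequality in (1) holds, and the total price of $P$ falls short of $s_v(P)$ by at most the stated factor. The rest of Section 3 applies unchanged. $\square$

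## B ADDITIONAL MATERIAL FOR SECTION 4

### B.1 Proof of Lemma 4.3

**Tests.** Let $K$ be a power of two with $5W^2h\le K<10W^2h$. A *letter* is a triple $\ell=(u,a,j)\in U\times\Sigma\times[K]$. Put $\mu(u)=\deg(u)/|E|$ and $\mu(\ell)=\mu(u)/K$. A *test* is a random set of letters, generated from three independent ingredients:

- a vertex $y\in Y$, chosen proportionally to its degree, with two independent uniform edges $e=(u,y)$ and $e'=(u',y)$ at $y$;
- pairwise independent uniform bits $\beta(\gamma)$ for $\gamma\in\Gamma$;
- a function $g\colon U\times\Sigma\to[K]$ with pairwise independent uniform values.

The test is

$$T=\{(u,a,g(u,a)):\beta(\varphi_e(a))=1\}\ \cup\ \{(u',a,g(u',a)):\beta(\varphi_{e'}(a))=0\}.$$

Standard affine hashing gives a sample space of size $(|\mathcal L|K)^{O(1)}$. Both $e$ and $e'$ are uniform on $E$. Hence, for distinct letters $\ell$ and $\ell'$,

$$\Pr[\ell\in T]\le\mu(\ell),\qquad\Pr[\ell,\ell'\in T]\le\mu(\ell)/K.\tag{4}$$

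**Facilities and clients.** Let $\mathcal W$ be the set of words of between 1 and $h$ letters. The weight $\mu(\sigma)$ of a word is the product of the weights of its letters, and weights of sets are sums. The *shape* $\bar\sigma$ is obtained by deleting the labels $a$ from all letters. The weight depends only on the shape, and the weights of the shapes of each length sum to 1.

Choose vectors $z_\sigma$, for $\sigma\in\mathcal W$, in a binary vector space $Z$ so that no nonempty set of at most eight of them sums to zero. A greedy choice works with $|Z|\le2(|\mathcal W|+1)^7$. A sum of at most four distinct vectors $z_\sigma$ then determines its summands.

A *facility* is a pair consisting of a shape and a *coordinate* in $Z$. A *position* is a pair $(r,\sigma)\in Z\times\mathcal W$, and it uses the facility

$$f(r,\sigma)=(\bar\sigma,\ r+z_\sigma).$$

A *client* is an outcome $b=(r,T_1,\dots,T_h)$ of a uniform $r\in Z$ and $h$ tests, all independent. Its weight $\lambda_b$ is the probability of this outcome. It *contains* a word $\sigma$ if $\sigma_i\in T_i$ for all $i\le|\sigma|$. We set $A_b=\{f(r,\sigma):b\text{ contains }\sigma\}$. The construction takes the stated time, and $|F|\ge K^h\ge2^h$.

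**Completeness.** Fix a labeling that satisfies all edges. Call a letter $(u,a,j)$ *correct* if $a$ is the label of $u$. Every test contains a correct letter, since the labels of $u$ and $u'$ project to the same element of $\Gamma$.

Each facility equals $f(r,\sigma)$ for exactly one position whose word has only correct letters. If $|\sigma|>1$, let its parent be $f(r,\sigma^-)$, where $\sigma^-$ omits the last letter. This defines a forest of height $h$. Every client contains a word of $h$ correct letters, and the prefixes of this word give a root path inside $A_b$.

**Soundness.** Assume from now on that $\mathcal L$ has value at most $\eta^2$, where $\eta=1/(2h)$. We first show that hitting a test has a quadratic overhead.

**Lemma B.1.** *Let $A$ be a random set of letters that is independent of the test $T$, and let $q=\Pr[A\cap T\ne\emptyset]$. Then $\mathbb E\,\mu(A)\ge(1-\eta)q+q^2/4$.*

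*Proof.* Condition on $A$ and $g$, and let $q'$ be the conditional hitting probability. Put $L_u=\{a:(u,a,g(u,a))\in A\}$ and $m=\sum_u\mu(u)|L_u|$. The union bound gives $m\ge q'$. Put $\alpha_u=\min\{1,|L_u|/2\}$ and $\alpha=\sum_u\mu(u)\alpha_u$.

Call $(e,e')$ *exceptional* if $L_u=\{a\}$, $L_{u'}=\{a'\}$, and $\varphi_e(a)=\varphi_{e'}(a')$. This has probability at most $\eta^2$. To see this, label each $u$ with $|L_u|=1$ by its element and the rest of $U$ arbitrarily. Label each $y$ by projecting along a random incident edge. The expected fraction of satisfied edges is at least the probability of an exceptional pair.

For any other pair, the hitting probability is at most $1-(1-\alpha_u)(1-\alpha_{u'})$. This is trivial if one of the lists has at least two elements, and otherwise it follows from pairwise independence of $\beta$. The two edges are independent given $y$, so Jensen's inequality yields $q'\le\psi+\eta^2$ with $\psi=2\alpha-\alpha^2$.

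Since $\psi\le2\alpha$, we have $m\ge2\alpha\ge\psi+\psi^2/4$. The function $x+x^2/4$ is increasing and has slope below 2 on $[0,1]$, so $m\ge q'+q'^2/4-2\eta^2$. Together with $m\ge q'$, this gives

$$q'+q'^2/4-m\le\min\{q'^2/4,\ 2\eta^2\}\le\eta q',$$

where we bounded the minimum by the geometric mean. Now average over $A$ and $g$, using convexity and $\mathbb E\,m=\mathbb E\,\mu(A)$. $\square$

The overhead accumulates along a path.

**Lemma B.2.** *Let $R\subseteq\mathcal W$ and let $t\ge1$ be an integer. A random client contains a word with at least $t$ prefixes in $R$ with probability at most $18\mu(R)/t^2$.*

*Proof.* For a word $\sigma$ of length $i$ with $0\le i\le h$, define

$$\kappa(\sigma)=\mathbf 1[\sigma\in R]+\sum_\ell\mu(\ell)\,\kappa(\sigma\ell),$$

where the sum is empty if $i=h$. The empty word has $\kappa=\mu(R)$.

Let $\mathcal E_t(\sigma)$ be the event that $\sigma$ can be extended by zero or more letters, taken successively from $T_{i+1},T_{i+2},\dots$, so that at least $t$ of the words encountered lie in $R$. Here $\sigma$ itself counts as encountered. Put $\gamma_i=(1-\eta)^{h-i}/9$. We prove by downward induction on $i$ that

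$$\kappa(\sigma)\ge\gamma_i\,t^2\Pr[\mathcal E_t(\sigma)]\qquad\text{for all }t\ge1.\tag{5}$$

For $i=h$, the event is possible only if $t=1$ and $\sigma\in R$, and then $\kappa(\sigma)=1$.

Let $i<h$. The set of letters $\ell$ for which $\mathcal E_t(\sigma\ell)$ holds is independent of $T_{i+1}$. Let $q_t$ be the probability that it meets $T_{i+1}$. The induction hypothesis and Lemma B.1 give

$$\sum_\ell\mu(\ell)\,\kappa(\sigma\ell)\ge\gamma_{i+1}t^2\bigl((1-\eta)q_t+q_t^2/4\bigr)\ge\gamma_i\,t^2\,(q_t+q_t^2/4).\tag{6}$$

If $\sigma\notin R$, then $\Pr[\mathcal E_t(\sigma)]=q_t$ and (5) follows. If $\sigma\in R$ and $t=1$, then $\kappa(\sigma)\ge1$ suffices.

If $\sigma\in R$ and $t\ge2$, then $\Pr[\mathcal E_t(\sigma)]=q_{t-1}$. Write $q=q_{t-1}$ and $x=(t-1)q$. Then

$$t^2q-(t-1)^2(q+q^2/4)\le3x-x^2/4\le9.$$

Since $9\gamma_i\le1$, the indicator term of $\kappa(\sigma)$ pays for this difference. So (6), applied with $t-1$, gives (5).

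Finally, apply (5) to the empty word and use $\gamma_0\ge(1-h\eta)/9=1/18$. $\square$

Now let $H$ be a graph on $F$ of treewidth at most $W$. Adding edges cannot decrease clique numbers, so we may assume that $H$ is an ordered graph of width $W$. Call a position $(r,\sigma)$ *active* if $f(r,\sigma)$ is adjacent to $f(r,\sigma')$ for some nonempty proper prefix $\sigma'$ of $\sigma$. Fix one such facility $f(r,\sigma')$ as its *witness*. Let $R_r$ be the set of words $\sigma$ for which $(r,\sigma)$ is active.

**Lemma B.3.** *For uniform $r\in Z$, we have $\mathbb E\,\mu(R_r)\le2h$.*

*Proof.* Fix a group of $K$ shapes that differ only in their last index $j$. Let $F_1$ be the set of their $K|Z|$ facilities. Let $F_0$ be the set of facilities whose shapes are proper prefixes of these, so that $|F_0|\le h|Z|$. We count the active positions that use $F_1$.

First consider those whose witness comes later in the order than their own facility. The edge between the two facilities has coordinate sum $z_\sigma+z_{\sigma'}$. This determines the longer word $\sigma$, and hence the position. There are at most $W|F_0|$ such edges.

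Next consider those whose witness comes earlier. At each facility of $F_1$ that has such positions, set one of them aside and call it $(r_1,\sigma_1)$. Let $(r_2,\sigma_2)$ be another one at the same facility. Then $\sigma_1\ne\sigma_2$ and $r_1+r_2=z_{\sigma_1}+z_{\sigma_2}$. The coordinates of the two witnesses therefore sum to

$$z_{\sigma_1}+z_{\sigma_2}+z_{\sigma_1'}+z_{\sigma_2'}.$$

The primed words are shorter, so this sum is nonzero and determines $\{\sigma_1,\sigma_2\}$. The witnesses are thus distinct earlier neighbors of one facility, and they form an edge of $H[F_0]$.

Given this edge, there are at most two choices for $\sigma_2$ and two for its witness. The shape of the witness gives the length of $\sigma_2'$, and its coordinate then gives $r_2$. So each of the at most $W|F_0|$ edges of $H[F_0]$ accounts for at most four positions.

In total there are at most $|F_1|+5W|F_0|\le2K|Z|$ active positions in the group. Multiply by the common weight of its shapes, divide by $|Z|$, and sum over all groups. The weights of all shapes sum to $h$, so the result is at most $2h$. $\square$

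Call a client *bad* if it contains two words, neither a prefix of the other, whose facilities are adjacent in $H$.

**Lemma B.4.** *A random client is bad with probability at most $2Wh/K$.*

*Proof.* Fix a facility $f_1$ and an earlier neighbor $f_2$. Their coordinate sum shows that at most two triples $(r,\sigma,\sigma')$ satisfy $f_1=f(r,\sigma)$ and $f_2=f(r,\sigma')$. If neither word is a prefix of the other, they differ at some index that both have. By (4) and independence of the tests, a client has first component $r$ and contains both words with probability at most $\mu(\sigma)/(K|Z|)$. Here $\mu(\sigma)$ is the weight of the shape of $f_1$. These weights sum to $h|Z|$ over all $f_1$, and each $f_1$ has at most $W$ earlier neighbors. $\square$

We can now finish the proof. For a client $b=(r,T_1,\dots,T_h)$, let $\xi_b$ be the largest number of prefixes in $R_r$ of a word that $b$ contains, or zero if it contains no word. Lemmas B.2 and B.3 give $\Pr[\xi_b\ge t]\le36h/t^2$. Therefore

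$$\mathbb E\,\xi_b\le\int_0^\infty\min\{1,36h/t^2\}\,dt=12\sqrt h.$$

If $b$ is not bad, the words of any clique in $H[A_b]$ are prefixes of a single word. All but the shortest lie in $R_r$, so the clique has size at most $1+\xi_b$. If $b$ is bad, the clique still has size at most $W+1$. Hence

$$\sum_b\lambda_b\,\omega(H[A_b])\le1+12\sqrt h+\frac{2Wh(W+1)}K\le14\sqrt h.$$

This proves Lemma 4.3. $\square$

### B.2 Proof of Theorem 4.2

**A graph with a constant gap.** Apply (LC2) and Lemma 4.3 with $h=900$ and $W=w$, where $w=d-1$ in the treedepth case. Replace each client $b$ by $S=W|F|^2$ copies. Join each copy to all of $A_b$ by edges of weight $\lambda_b/S$, and call the resulting graph $G$.

In the satisfiable case, attach each copy below its root path. This gives a forest of height 901 in which the edges of $G$ that join ancestors to descendants have total weight at least 900.

In the unsatisfiable case, consider any ordered graph of width $W$ on $V(G)$. At most $W|F|$ copies are earlier neighbors of a facility. Their edges in $G$ have total weight at most $W|F|^2/S=1$. For every other copy, the adjacent facilities form a clique. By Lemma 4.3, the ordered graph therefore contains edges of $G$ of total weight at most $14\cdot30+1=421$.

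**Construction.** For each sequence of fewer than $t$ edges of $G$, including the empty sequence, create a disjoint copy of $V(G)$ with zero scores. For each sequence $(e_1,\dots,e_t)$, create one more node. Its *required parents* are, for each $j\le t$, the two endpoints of $e_j$ in the copy indexed by $(e_1,\dots,e_{j-1})$. Its score is the product of the weights of $e_1,\dots,e_t$ if it has all its required parents, and zero otherwise. The instance has $M^{O(t)}$ nodes.

**Correctness.** In the satisfiable case, use the above forest in each copy. If $e_j$ joins an ancestor to a descendant, attach the forest of the copy indexed by $(e_1,\dots,e_j)$ below the lower endpoint of $e_j$ in the copy indexed by $(e_1,\dots,e_{j-1})$. Whenever all of $e_1,\dots,e_t$ are such edges, the required parents lie on one root path. Give the corresponding node these parents and attach it below them. This DAG has treedepth at most $901t+1$ and score at least $900^t$.

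In the unsatisfiable case, take any DAG of treewidth at most $W$. A node can have a positive score only if each of its $t$ required pairs is an edge of the moral graph. Within any one copy of $V(G)$, the edges of $G$ present in the moral graph have total weight at most 421. Summing over $e_t$, then over $e_{t-1}$, and so on, bounds the score by $421^t$.

The ratio exceeds $2^t$, which proves NP-hardness. The bound under the ETH follows from $n=M^{O(t)}$, as in Theorem 4.1. $\square$
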